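# Average First, and by How Much: Sharp Signal Alignment in Muon without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Muon averages stochastic gradients and then takes their polar factor. Li, Zhang, Liu and Bao (2026) proved that this order aligns better with a fixed signal than the reverse order once the momentum window $T$ is long enough. Their bound on Muon's alignment error is $O(n/\sqrt T)$, and their general gap between the two orders is not quantified. We sharpen both statements. Under their noise assumption, we compute the exact worst-case error for every signal and every window. It is $O(1/T)$, with no dimension factor. For noise with independent entries of a common finite variance, we give a formula for the alignment of both orders. Its error vanishes with the matrix size, uniformly over rank, aspect ratio, signal strength and momentum. This supplies the rank-$r$ and non-Gaussian extensions that they left open. For Gaussian noise, averaging first wins at every positive momentum and in every dimension. For isotropic Gaussian noise, its advantage at long windows survives spectral-norm matching of the updates exactly when the nonzero singular values of the signal are not all equal.

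## 1 Introduction

Muon [2] updates a weight matrix with the polar factor of a momentum buffer, and it has proved competitive in language model pretraining [3]. The same two operations can be composed in the opposite order, as in the earlier Orthogonal-SGDM [4]. Writing $\mathcal O$ for the polar factor and $w_s$ for the momentum weights, there are three pipelines to compare:

$$
\begin{aligned}
\text{Pre-polar (Muon):}\quad &\mathcal O(M),\qquad M=\textstyle\sum_{s\le t} w_sG_s,\\
\text{Post-polar:}\quad &\widetilde M=\textstyle\sum_{s\le t} w_s\,\mathcal O(G_s),\\
\text{Polar-only:}\quad &\mathcal O(G_t).
\end{aligned}
$$

Li et al. [1] introduced this comparison for $m\times n$ gradients $G_s=G+\Xi_s$, where $m\ge n$ and the noise is uncorrelated in time with second moment at most $\eta$. They score an update $X$ by $\mathcal A(X)=\langle X,G\rangle/\|G\|_*$. With $T=1/(1-\beta)$, their main theorem [1, Theorem 2] gives

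$$
\mathbb E\,\mathcal A(\mathcal O(M))\ge 1-\frac{2n\sqrt\eta}{\|G\|_*\sqrt{2T-1}},\tag{1}
$$

and bounds both baselines by $1-C$ for an unspecified $C>0$. Their quantitative bound on the baseline [1, Theorem 3] requires a weak rank-one signal, Gaussian noise and $m>n$. They also note that part of the Post-polar gap may come from a smaller update norm.

Other recent work leaves these points unsettled. The standard estimate $\langle\mathcal O(G+S),G\rangle\ge\|G\|_*-2\|S\|_*$, stated for example in [5, Lemma 3], improves $n$ to $\sqrt n$ in (1) but keeps the rate $T^{-1/2}$. Xie [6] computes the mean polar update under Gaussian noise to first order around $G=0$. Appendix A reviews further work. We address the following question.

> *Exactly how much signal does each order retain, and when is the difference more than a change of learning rate?*

Our starting point is that the alignment along one signal direction is governed by the sign of a scalar random variable. Its law is a spectral measure of the symmetric dilation of the buffer. The first two moments of this law determine the worst case, and its Stieltjes transform determines the high-dimensional value. Neither computation needs a gap between signal and noise singular values.

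**Contributions.**

1. **Exact worst-case recovery (Theorem 1 and Corollary 1).** We replace (1) by the best possible bound under the same noise assumption.
2. **A universal formula for the gap (Theorem 2 and Corollary 2).** For independent entries, we evaluate all three pipelines at any rank and aspect ratio, with a closed form for low-rank signals in square matrices.
3. **Ordering at every window and after rescaling (Theorem 3).** For Gaussian noise, we remove the requirement that the window be long. In the isotropic case we determine when the gap survives rescaling, and show that no orthogonally equivariant rule using as many effective samples beats Pre-polar.

## 2 Preliminary and Analysis Setup

**Notation.** Matrices are real and $m\times n$ with $m\ge n$, and $\gamma=n/m$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$.

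A *polar factor* of $Y$ is a matrix $Q$ with $\|Q\|_2\le1$ and $\langle Q,Y\rangle=\|Y\|_*$. If $Y=U\Sigma V^\top$ has full column rank, then $Q=UV^\top$ is the only one. We let $\mathcal O(Y)$ be any measurable choice, which covers both usual conventions for singular $Y$. Every $X$ with $\|X\|_2\le1$ has $\mathcal A(X)\le1$.

**Momentum weights and effective sample size.** Fix deterministic weights $w_1,\dots,w_t\ge0$ that sum to one, at least two of them positive. Set

$$
N=\Big(\sum_s w_s^2\Big)^{-1}>1 .
$$

For the zero-initialized moving average with $0<\beta<1$ and $t\ge2$,

$$
w_s=\frac{(1-\beta)\beta^{t-s}}{1-\beta^t},\qquad N=(2T-1)\,\frac{1-\beta^t}{1+\beta^t}.
$$

Thus $N\to2T-1$ after the transient, which is the regime of [1]. Dividing by $1-\beta^t$ leaves Pre-polar unchanged and removes the warm-up shrinkage of Post-polar. General weights also cover Nesterov momentum and deterministic momentum schedules.

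**Gradient model.** We use the fixed-signal model of [1, Theorem 2].

**Assumption 1 (Fixed signal, uncorrelated perturbations).** We have $G_s=G+\Xi_s$, where $G=\sum_{k=1}^r\lambda_ku_kv_k^\top$ is a deterministic singular value decomposition with $\lambda_1\ge\dots\ge\lambda_r>0$, and

$$
\mathbb E\,\Xi_s=0,\qquad \mathbb E\|\Xi_s\|_F^2\le\eta,\qquad \mathbb E\langle\Xi_s,\Xi_{s'}\rangle=0\quad(s\ne s').
$$

We complete $\{u_k\}$ and $\{v_k\}$ to orthonormal bases and put $\lambda_k=0$ for $k>r$. The filtered perturbation $S=\sum_sw_s\Xi_s$ satisfies $M=G+S$ and $\mathbb E\|S\|_F^2\le\eta/N$.

## 3 Filtering Effect of Momentum: The Exact Worst Case

We first determine what Assumption 1 alone implies for Pre-polar. The proofs are in Appendix B.

**Worst-case recovery.** For $x\ge0$, define

$$
D_G(x)=\frac{2}{\|G\|_*}\max\Big\{\sum_{k=1}^r\frac{\lambda_kx_k}{\lambda_k^2+x_k}\ :\ x_k\ge0,\ \sum_{k=1}^rx_k\le x\Big\}.
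$$

This is the alignment lost when a noise budget $x$ is divided among the signal directions in the most harmful way.

**Theorem 1 (Exact worst case of Pre-polar).** *Under Assumption 1, the following hold.*

*(i) **Each direction.** Let $\nu_k=\frac12\mathbb E\big(\|Sv_k\|^2+\|S^\top u_k\|^2\big)$. For $k\le r$,*

$$
\mathbb E\,u_k^\top\mathcal O(M)v_k\ge1-\frac{2\nu_k}{\lambda_k^2+\nu_k}.
$$

*(ii) **Total alignment.***

$$
1-\mathbb E\,\mathcal A(\mathcal O(M))\le D_G(\eta/N)\le\frac1{\|G\|_*}\min\Big\{\frac{2\eta}{\lambda_rN},\ \sqrt{\frac{r\eta}{N}}\Big\}.\tag{2}
$$

*(iii) **Exactness.** For every $G$, every $\eta>0$ and every choice of weights, the supremum of $1-\mathbb E\,\mathcal A(\mathcal O(M))$ over perturbations satisfying Assumption 1 equals $D_G(\eta/N)$. This remains true if each $\Xi_s$ is required to have a density.*

At $N=2T-1$, the second bound in (2) is smaller than the error in (1) by the factor $2n/\sqrt r$. The first improves the rate from $T^{-1/2}$ to $T^{-1}$. Putting the whole budget on direction $r$ shows that its constant $2$ is optimal.

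Part (i) involves only the noise acting on $u_k$ and $v_k$. Noise in the orthogonal block may be arbitrarily large, so the signal need not occupy the leading singular subspaces of the buffer.

**Corollary 1 (Confidence bound and required window).** *Under Assumption 1, for every $p\in(0,1)$,*

$$
\mathbb P\big(\mathcal A(\mathcal O(M))\ge1-D_G(\eta/N)/p\big)\ge1-p .
$$

*If a baseline has expected score at most $1-C$, then Pre-polar exceeds it by at least $C/2$ in expectation whenever*

$$
N\ge\min\Big\{\frac{4\eta}{C\lambda_r\|G\|_*},\ \frac{4r\eta}{C^2\|G\|_*^2}\Big\}.
$$

The threshold obtained from (1) is $16n^2\eta/(C^2\|G\|_*^2)$. At the confidence level $1-N^{-1/4}$ used in [1], the error improves from $O(nN^{-1/4})$ to $O(N^{-3/4})$.

## 4 Noncommutativity of Momentum and Orthogonalization: The Size of the Gap

Assumption 1 cannot give a lower bound on the gap, even for noise with a density. For example, take $\Xi_s=2^{-s}Z_s$ with independent standard Gaussian matrices $Z_s$. The Polar-only score then tends to one as $t\to\infty$. We therefore fix the noise level. The proofs are in Appendix C.

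**Assumption 2 (Independent entries).** In addition to Assumption 1, the variables $\xi_{sjl}=(\Xi_s)_{jl}/\sigma$ are independent over all $(s,j,l)$ and have variance one, for some $\sigma>0$.

The entries may be discrete, asymmetric, heavy-tailed and not identically distributed. Their tails enter only through

$$
\epsilon_m=\inf_{L\ge1}\Big\{\frac L{\sqrt m}+\max_{s,j,l}\mathbb E\big[\xi_{sjl}^2\mathbf 1_{|\xi_{sjl}|>L}\big]\Big\}.
$$

We have $\epsilon_m\to0$ as $m\to\infty$ whenever the squared entries are uniformly integrable. This includes every fixed law of finite variance.

**The alignment function.** Let $\theta_k=\lambda_k/(\sigma\sqrt m)$ and $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. For $y>0$, define $a(y)>y$ and $\omega(y)$ by

$$
1=\frac ya+\frac1m\sum_{j=1}^n\frac1{\theta_j^2+\omega},\qquad \omega=a^2+\frac{(1-\gamma)a}{y}.\tag{3}
$$

There is exactly one solution, because the right side of the first equation exceeds one at $a=y$ and decreases strictly to zero. Set

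$$
\varphi_k(\boldsymbol\theta)=\frac2\pi\int_0^\infty\frac{\theta_k\,dy}{\theta_k^2+\omega(y)},\qquad
\Phi(\boldsymbol\theta)=\frac{\sum_k\theta_k\varphi_k(\boldsymbol\theta)}{\sum_k\theta_k}.
$$

Since $\omega(y)\ge y^2$, these numbers lie in $[0,1]$.

**Theorem 2 (Universal alignment of the three pipelines).** *There is an absolute constant $c$ such that, under Assumption 2, the following hold with $\delta_m=c\,\epsilon_m^{1/11}$.*

*(i) **Polar-only baseline.***

$$
\big|\mathbb E\,\mathcal A(\mathcal O(G_t))-\Phi(\boldsymbol\theta)\big|\le\delta_m .
$$

*(ii) **Post-polar pipeline.***

$$
\big|\mathbb E\,\mathcal A(\widetilde M)-\Phi(\boldsymbol\theta)\big|\le\delta_m,\qquad \mathbb E\|\widetilde M\|_2\ge\varphi_1(\boldsymbol\theta)-\delta_m .
$$

*(iii) **Pre-polar pipeline.***

$$
\big|\mathbb E\,\mathcal A(\mathcal O(M))-\Phi(\sqrt N\boldsymbol\theta)\big|\le\delta_m .
$$

*(iv) **Comparison.** We have $\Phi(\sqrt N\boldsymbol\theta)\ge\Phi(\boldsymbol\theta)$ and $\Phi(\boldsymbol\theta)\le2\theta_1$.*

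The error $\delta_m$ does not depend on the signal, the aspect ratio or the weights. Up to this error, the best constant in [1, Theorem 2] is $C=1-\Phi(\boldsymbol\theta)$. Averaging before the polar step multiplies every signal-to-noise ratio by $\sqrt N$, while averaging after it leaves the expected score unchanged.

In particular, both baselines score at most $2\lambda_1/(\sigma\sqrt m)+\delta_m$. This extends the vanishing-alignment conclusion of [1, Theorem 3] to every rank, to non-Gaussian noise and to square matrices.

**Low-rank signals.** When $r\ll m$, the directions decouple. Let $\omega_\gamma(y)$ be the root greater than one of $(\omega-1)(\omega-\gamma)=y^2\omega$, and put

$$
f_\gamma(\theta)=\frac2\pi\int_0^\infty\frac{\theta\,dy}{\theta^2+\omega_\gamma(y)}.
$$

**Corollary 2 (Explicit low-rank law).** *In Theorem 2(i)–(iii), one may replace $\varphi_k(\boldsymbol\theta)$ by $f_\gamma(\theta_k)$ and $\varphi_k(\sqrt N\boldsymbol\theta)$ by $f_\gamma(\sqrt N\theta_k)$, provided $2\sqrt{r/m}$ is added to $\delta_m$. The function $f_\gamma$ is real-analytic and strictly increasing on $[0,\infty)$. For square matrices,*

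$$
f_1(\theta)=\frac2\pi\Big[\frac1\theta+\Big(1-\frac1{\theta^2}\Big)\arctan\theta\Big].\tag{4}
$$

The slope of (4) at zero is $8/(3\pi)$, in agreement with the Gaussian linear response computed in [6].

Analyticity shows that alignment has no detection threshold. Consider a rank-one signal in a large square Gaussian model. The buffer develops an outlying singular value only when $\sqrt N\theta_1>1$ [7]. With $\beta=0.95$ and $\theta_1=0.15$, we have $\sqrt{39}\,\theta_1\approx0.94$, so no spectral gap opens. Nevertheless, (4) gives a limiting score of about $0.61$ for Pre-polar and $0.13$ for both baselines.

## 5 Pipeline Ordering at Every Window and Under Rescaling

An average of polar factors can have spectral norm well below one, and a larger learning rate compensates for this. To separate this effect from a loss of direction, define the *rescaled score*

$$
\mathcal A^\circ=\frac{\mathbb E\,\mathcal A(\widetilde M)}{\mathbb E\|\widetilde M\|_2}.
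$$

It is the expected score of Post-polar after its mean spectral norm has been matched to that of Pre-polar. For Gaussian noise we can compare the pipelines with no dimension-dependent error. The proof is in Appendix D.

**Theorem 3 (Gaussian ordering and optimality).** *Under Assumption 1, let the $\Xi_s$ be independent and identically distributed Gaussian matrices with nonsingular covariance.*

*(i) **Dominance at every window.** For every $N>1$,*

$$
\mathbb E\,\mathcal A(\mathcal O(M))>\mathbb E\,\mathcal A(\widetilde M)=\mathbb E\,\mathcal A(\mathcal O(G_t)).
$$

*For the remaining parts, let the entries be independent $\mathcal N(0,\sigma^2)$. Put $\alpha_k(\tau)=\mathbb E\,u_k^\top\mathcal O(G+\tau Z)v_k$, with $Z$ standard Gaussian. The expected scores equal $\sum_k\lambda_k\alpha_k(\tau)/\|G\|_*$, with $\tau=\sigma$ for the baselines and $\tau=\sigma/\sqrt N$ for Pre-polar.*

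*(ii) **Explicit gap.** For $k\le r$ and $\tau>0$,*

$$
0<\alpha_k(\tau)\le\Big(1+\sum_{l\le m,\ l\ne k}\frac{\tau^2}{\lambda_k^2+\lambda_l^2}\Big)^{-1/2}.
$$

*(iii) **Rescaling dichotomy.** For all weights,*

$$
\mathcal A^\circ\le1-C^\circ:=\frac{\sum_k\lambda_k\alpha_k(\sigma)}{\alpha_1(\sigma)\|G\|_*},
$$

*and $\mathcal A^\circ\to1-C^\circ$ as $N\to\infty$. We have $C^\circ>0$ if and only if $\lambda_1>\lambda_r$. In that case, $\mathbb E\,\mathcal A(\mathcal O(M))\ge\mathcal A^\circ+C^\circ/2$ whenever $N\ge2(m+n)\sigma^2/(C^\circ\lambda_r^2)$.*

*(iv) **Optimality among all rules.** Let $K\le N$, and let $\mathcal R$ be a measurable function of $K$ gradients with $\|\mathcal R\|_2\le1$. Replace the signal by $PGP'^\top$, where $P$ and $P'$ are independent Haar orthogonal matrices. Then the expected score of $\mathcal R$ is at most that of Pre-polar. If $\mathcal R$ is equivariant under left and right orthogonal transformations, the same holds at the fixed signal $G$.*

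For rank one, part (ii) bounds both baselines by $\lambda_1/\sqrt{\lambda_1^2+(m-1)\sigma^2}$. When $m>n$, this is less than a quarter of the single term $4\lambda_1/(\sigma(\sqrt m-\sqrt n))$ in [1, Theorem 3], and it holds at every signal strength. For $m\ge2$, part (ii) also shows that the rate $1/N$ in Theorem 1 is attained by independent Gaussian noise at every signal.

**How large is the rescaled gap?** By part (iii), the long-window Post-polar gap in the rank-one Gaussian model is entirely a loss of norm. For uneven spectra, the gap that remains can be close to one. Fix $\gamma$, $r$, $\theta_1,\dots,\theta_r$ and any entry law of finite variance. Theorem 2(ii) and Corollary 2 give, uniformly over the weights,

$$
\limsup_{m\to\infty}\mathcal A^\circ\le\frac{\sum_k\theta_kf_\gamma(\theta_k)}{f_\gamma(\theta_1)\sum_k\theta_k}.
$$

The right side is below one whenever $\theta_1>\theta_r$. As the signal is scaled to zero, it tends to $\|G\|_F^2/(\|G\|_2\|G\|_*)$. For a spectrum proportional to $(1,r^{-1/2},\dots,r^{-1/2})$, this limit is at most $2/\sqrt r$. In contrast, the Pre-polar score tends to one as $N\to\infty$ at every positive signal strength.

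## 6 Conclusion

Under a second-moment assumption, the worst-case alignment error of Muon is exactly $D_G(\eta/N)$. For large matrices with independent noise entries, the two orders of averaging and orthogonalization score $\Phi(\sqrt N\boldsymbol\theta)$ and $\Phi(\boldsymbol\theta)$. The benefit of averaging first does not require a spectral gap. At long windows, the part of it that a learning rate cannot reproduce comes from restoring weak signal directions to the same weight as strong ones.

**Limitations and future work.** Like [1, Theorem 2], our results concern a fixed signal, the exact polar factor and one-step alignment. They do not imply an ordering of training losses, and we report no experiments. The error in Theorem 2 is additive, and we have not optimized its exponent, so it is not a numerical guarantee at practical widths. That theorem also excludes correlated entries and unequal variances. Finally, our rescaling matches spectral norms, and other normalizations may order the pipelines differently.

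## References

[1] X. Li, Z. Zhang, W. Liu and H. Bao. Denoise first, orthogonalize later: Understanding momentum in Muon via spectral filtering. arXiv:2606.03899, 2026.

[2] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

[3] J. Liu et al. Muon is scalable for LLM training. arXiv:2502.16982, 2025.

[4] M. Tuddenham, A. Prügel-Bennett and J. Hare. Orthogonalising gradients to speed up neural network optimisation. arXiv:2202.07052, 2022.

[5] H. Naganuma et al. Which geometry on which layer? Measured sign-spectral assignment in mixed-optimizer training. arXiv:2610.17285, 2026.

[6] X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

[7] F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.

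[8] A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[9] H. Tao, D. Yu and L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

[10] E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

[11] M. Chaitanya, T. Zhou and A. Gionis. Does Muon need fine-grained spectral shaping? arXiv:2610.07497, 2026.

[12] T. Parshakova, R. M. Gower and P. Orenstein. Stochastic optimization methods through statistical whitening. arXiv:2610.24839, 2026.

[13] R.-C. Li. New perturbation bounds for the unitary polar factor. *SIAM J. Matrix Anal. Appl.* 16, 1995.

[14] Z. Xu and T. Zhang. Sharp perturbation bounds on the Frobenius norm of subunitary and positive polar factor. arXiv:2507.14940, 2025.

[15] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

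[16] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli and A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

[17] R. B. Dozier and J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 2007.

[18] W. Hachem, P. Loubaton, J. Najim and P. Vallet. On bilinear forms based on the resolvent of large random matrices. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[19] A. Khorunzhy, B. Khoruzhenko and L. Pastur. Asymptotic properties of large random matrices with independent entries. *J. Math. Phys.* 37, 1996.

[20] A. S. Lewis. The convex analysis of unitarily invariant matrix functions. *J. Convex Anal.* 2, 1995.

[21] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

## A Related Work

**Momentum and noise in Muon.** The pipelines, the score and Assumption 1 come from Li et al. [1], the closest earlier work. The use of momentum to reduce noise before normalization is analyzed in [8]. Tao et al. [9] prove dimension-free convergence bounds for Muon with matching lower bounds, which concern stationarity along a trajectory. Paquette et al. [10] derive high-dimensional drift and volatility kernels in a minibatch model, where momentum multiplies the effective batch size by $(1+\beta)/(1-\beta)$. Xie [6] gives the small-signal Gaussian response and a Stein-type covariance inequality. Our proof of Theorem 3(ii) uses that type of inequality along rotations of the signal.

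Chaitanya et al. [11] observe empirically that singular modes below the noise edge align collectively with a reference gradient. Corollary 2 quantifies such alignment in a signal-plus-noise model. Parshakova et al. [12] interpret Muon as a posterior mode for a latent direction with orthonormal columns. Theorem 3(iv) concerns expected alignment and allows every signal spectrum.

**Perturbation of polar factors.** Classical bounds and their refinements [13, 14] control the distance between two polar factors. For a signal of full column rank, such bounds already lead to an alignment error of order $1/N$. At a rank-deficient signal, however, the polar factor is discontinuous. Theorem 1 covers all ranks and gives the exact extremal value. Its proof combines a residual argument in the style of Davis and Kahan [15] with a scalar bound on the probability of a wrong sign, as in analyses of signSGD [16].

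**Information-plus-noise matrices.** Equation (3) is the fixed-point equation of Dozier and Silverstein [17], written on the imaginary axis. Hachem et al. [18] approximate bilinear forms of the resolvent for signals of bounded spectral norm. Our resolvent estimate uses approximate integration by parts, as in [19]. What we add is the passage to the discontinuous polar factor under finite variance, uniformly over unbounded signals and all aspect ratios.

## B Proofs in Section 3

Write

$$
\mathcal H(X)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.
$$

Let $Y=\sum_js_j\hat u_j\hat v_j^\top$ be a singular value decomposition with all $s_j>0$, and let $Q$ be a polar factor of $Y$. Each $\hat u_j^\top Q\hat v_j$ is at most one, so $\langle Q,Y\rangle=\sum_js_j$ forces all of them to equal one. Since $\|Q\|_2\le1$, it follows that

$$
Q\hat v_j=\hat u_j,\qquad Q^\top\hat u_j=\hat v_j,\qquad Y=Q\,(Y^\top Y)^{1/2}.\tag{5}
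$$

**Lemma 1 (A Cantelli inequality for the polar factor).** *Let $S$ be a centered, square-integrable random matrix, and let $Q$ be a polar factor of $Y=G+S$. For $k\le r$, with $\nu_k$ as in Theorem 1,*

$$
\mathbb E\,u_k^\top Qv_k\ge1-\frac{2\nu_k}{\lambda_k^2+\nu_k}.
$$

*Proof.* Let $P_+$ be the projection onto the positive eigenspaces of $\mathcal H(Y)$. Its range is spanned by the vectors $(\hat u_j,\hat v_j)$. By (5), the symmetric contraction $\mathcal H(Q)$ is the identity on this range. It therefore preserves the orthogonal complement, and $\mathcal H(Q)\succeq2P_+-I$.

Put $z=(u_k,v_k)/\sqrt2$, and define a probability measure on $\mathbb R$ by

$$
\mu(B)=\mathbb E\,z^\top\mathbf 1_B(\mathcal H(Y))\,z .
$$

Then

$$
\mathbb E\,u_k^\top Qv_k=\mathbb E\,z^\top\mathcal H(Q)z\ge1-2\mu((-\infty,0]).
$$

Since $\mathcal H(G)z=\lambda_kz$ and $\mathbb ES=0$, the measure $\mu$ has mean $\lambda_k$. Its variance is

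$$
\mathbb E\|(\mathcal H(Y)-\lambda_k)z\|^2=\mathbb E\|\mathcal H(S)z\|^2=\nu_k .
$$

Cantelli's inequality [21] states that a real random variable of variance $\nu$ lies at least $\lambda>0$ below its mean with probability at most $\nu/(\lambda^2+\nu)$. Applying it to $\mu$ completes the proof. ∎

### B.1 Proof of Theorem 1

**Part (i).** This is Lemma 1.

**Part (ii).** By orthonormality, $\sum_{k\le r}\nu_k\le\mathbb E\|S\|_F^2\le\eta/N$. Multiplying part (i) by $\lambda_k/\|G\|_*$ and summing gives the first inequality in (2). The second follows from

$$
\frac{2\lambda_kx_k}{\lambda_k^2+x_k}\le\min\Big\{\frac{2x_k}{\lambda_r},\sqrt{x_k}\Big\},\qquad \sum_{k\le r}\sqrt{x_k}\le\Big(r\sum_{k\le r}x_k\Big)^{1/2}.
$$

**Part (iii).** We first construct a nearly extremal filtered perturbation. Let $(x_k)$ be a maximizer in $D_G(\eta/N)$. The objective is increasing in each coordinate, so $\sum_kx_k=\eta/N$. Fix $\kappa>0$ and set $d_k=\lambda_k+\kappa$. Let

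$$
\chi_k=\begin{cases}-d_k&\text{with probability }x_k/(d_k^2+x_k),\\ x_k/d_k&\text{otherwise.}\end{cases}
$$

Then $\chi_k$ has mean zero and variance $x_k$. Hence $S^\star=\sum_k\chi_ku_kv_k^\top$ is centered, and $\mathbb E\|S^\star\|_F^2=\eta/N$. By (5), every polar factor $Q$ of $G+S^\star$ has $u_k^\top Qv_k=\operatorname{sign}(\lambda_k+\chi_k)$. Consequently,

$$
1-\mathbb E\,\mathcal A(Q)=\frac2{\|G\|_*}\sum_k\frac{\lambda_kx_k}{d_k^2+x_k}\longrightarrow D_G(\eta/N)\qquad(\kappa\downarrow0).
$$

It remains to realize $S^\star$ as the weighted average of an admissible sequence. Let $\Pi=I_t-Nww^\top$, the orthogonal projection onto $w^\perp$. Let $Z_1,\dots,Z_t$ be independent of each other and of $S^\star$, with independent $\mathcal N(0,\eta/(mn))$ entries. Define

$$
\Xi_s=Nw_sS^\star+\sum_j\Pi_{sj}Z_j .
$$

These matrices are centered, $\sum_sw_s\Xi_s=S^\star$, and

$$
\mathbb E\langle\Xi_s,\Xi_{s'}\rangle=\eta Nw_sw_{s'}+\eta\Pi_{ss'}=\eta\,\mathbf 1_{s=s'} .
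$$

Thus Assumption 1 holds. At least two weights are positive, so $\Pi_{ss}=1-Nw_s^2>0$. Each $\Xi_s$ therefore has an independent nondegenerate Gaussian summand, and hence a density. ∎

### B.2 Proof of Corollary 1

The variable $1-\mathcal A(\mathcal O(M))$ is nonnegative, so the first claim is Markov's inequality. Each of the two thresholds on $N$ makes the corresponding bound in (2) at most $C/2$. ∎

## C Proofs in Section 4

In this appendix, $\lesssim$ hides absolute constants only. Fix $\theta_1\ge\dots\ge\theta_n\ge0$ and a probability vector $p_1\ge\dots\ge p_n\ge0$. For a given $y>0$, write

$$
\Omega(a)=a^2+\frac{(1-\gamma)a}y,\qquad g(\omega)=\frac1m\sum_{j=1}^n\frac1{\theta_j^2+\omega}.
$$

Equation (3) then reads $1=y/a+g(\Omega(a))$. We first show that it is stable, then show that the expected resolvent nearly solves it, and finally integrate over $y$.

**Lemma 2 (Bounds and stability).**

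*(a) For every $y>0$,*

$$
\sum_k\frac{p_k}{\theta_k^2+\omega(y)}\le\min\{2,y^{-2}\},\qquad \sum_k\frac{p_k\theta_k}{\theta_k^2+\omega(y)}\le\sqrt2 .
$$

*(b) Suppose that $\hat a\ge y$ and $|\hat a-y-\hat a\,g(\Omega(\hat a))|\le e$. Then*

$$
\max_k\Big|\frac{\theta_k}{\theta_k^2+\Omega(\hat a)}-\frac{\theta_k}{\theta_k^2+\omega(y)}\Big|\le\frac e{y^2},\qquad \sum_k\frac{p_k\hat a}{\theta_k^2+\Omega(\hat a)}\le2+2e .
$$

*Proof.* The sequences $p_k$ and $(\theta_k^2+\omega)^{-1}$ are oppositely ordered. Chebyshev's sum inequality and the trivial bound give, for every $\omega>0$,

$$
\sum_k\frac{p_k}{\theta_k^2+\omega}\le\min\Big\{\frac{g(\omega)}\gamma,\frac1\omega\Big\}.\tag{6}
$$

Also, $a\ge y$ implies $\Omega(a)\ge\max\{a^2,1-\gamma\}$.

(a) At the solution of (3), we have $g(\omega(y))\le1$. Thus (6) is at most $\min\{1/\gamma,1/(1-\gamma),y^{-2}\}$, which proves the first bound. The second follows from $\theta/(\theta^2+\omega)\le(\theta^2+\omega)^{-1/2}$ and Jensen's inequality.

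(b) Divide the hypothesis by $\hat a$ and subtract (3). Both $y/a$ and $g(\Omega(a))$ decrease in $a$, so their increments have the same sign. Hence $|y/\hat a-y/a(y)|\le e/\hat a$, and so

$$
|1/\hat a-1/a(y)|\le e/y^2 .
$$

As a function of $1/a$, the quantity $\theta/(\theta^2+\Omega(a))$ is 1-Lipschitz. Indeed, $a\Omega'(a)\le2\Omega(a)$, so its derivative has absolute value

$$
\frac{a^2\theta\,\Omega'(a)}{(\theta^2+\Omega(a))^2}\le\frac{2a\theta}{\theta^2+\Omega(a)}\le1 .
$$

This proves the first bound.

For the second, use (6). If $\hat a\ge1$, the sum is at most $\hat a/\Omega(\hat a)\le1$. If $\hat a<1$ and $\gamma\le1/2$, it is at most $1/(1-\gamma)\le2$. If $\hat a<1$ and $\gamma>1/2$, it is at most $2\hat a\,g(\Omega(\hat a))\le2+2e$. ∎

For the next two statements, let $\Theta=\sum_{k\le n}\theta_ku_kv_k^\top$ and $Y=\Theta+X/\sqrt m$, where $X$ has independent centered entries of variance one. Put

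$$
\psi(x)=\min\{x^2,|x|^3/\sqrt m\},\qquad \epsilon=m^{-1/2}+\max_{j,l}\mathbb E\,\psi(X_{jl}).
$$

The resolvent $R=(\mathcal H(Y)-\mathrm iy)^{-1}$ satisfies $R^\top=R$ and $\|R\|_2\le1/y$. Its blocks are

$$
R_{11}=\mathrm iy(YY^\top+y^2)^{-1},\qquad R_{12}=Y(Y^\top Y+y^2)^{-1},\qquad R_{22}=\mathrm iy(Y^\top Y+y^2)^{-1}.
$$

Define real numbers $\hat a,\hat b\ge y$ by

$$
\mathrm i\hat a=\mathrm iy+\tfrac1m\mathbb E\operatorname{tr}R_{22},\qquad \mathrm i\hat b=\mathrm iy+\tfrac1m\mathbb E\operatorname{tr}R_{11}.
$$

The spectrum of $YY^\top$ is that of $Y^\top Y$ together with $m-n$ zeros. Therefore $\hat b=\hat a+(1-\gamma)/y$, and $\hat a\hat b=\Omega(\hat a)$.

**Lemma 3 (Expected resolvent, uniformly in the signal).** *Let $\mathcal K=\mathcal H(\Theta)-\mathrm i\operatorname{diag}(\hat aI_m,\hat bI_n)$. For $y\ge m^{-1/2}$,*

$$
e(y):=\|\mathbb ER-\mathcal K^{-1}\|_2\lesssim\epsilon\,(y^{-3}+y^{-4}).
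$$

*Proof.* **One entry.** Fix $(j,l)$ and a deterministic unit vector $z\in\mathbb C^{m+n}$. Let $x=X_{jl}/\sqrt m$. Let $J$ be the $(m+n)\times2$ matrix whose columns are the coordinate vectors with indices $j$ and $m+l$. Put

$$
B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E_{jl}=JBJ^\top,\qquad \zeta=J^\top Rz,\qquad \rho=J^\top RJB .
$$

Let $\zeta^0$ and $\rho^0$ be the same quantities with $X_{jl}$ set to zero. They are independent of $x$. The resolvent identity gives

$$
\zeta=\zeta^0-x\rho\zeta^0,\qquad \zeta^0=\zeta+x\rho^0\zeta,\qquad \rho=\rho^0-x\rho\rho^0 .\tag{7}
$$

Since $\|\rho\|_2,\|\rho^0\|_2\le1/y$, we obtain

$$
\|\rho-\rho^0\|_2\le2(y^{-1}+y^{-2})\min\{1,|x|\},\qquad \|\rho\zeta-\rho^0\zeta^0\|\le2|x|y^{-2}\|\zeta^0\| .
$$

Using $\mathbb Ex=0$, $\mathbb Ex^2=1/m$ and the first identity in (7),

$$
\mathbb E\big[x\zeta+\tfrac1m\rho\zeta\big]=-\mathbb E\big[x^2(\rho-\rho^0)\zeta^0\big]+\tfrac1m\mathbb E\big[\rho\zeta-\rho^0\zeta^0\big].
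$$

By independence, the right side has norm at most $\frac{2\epsilon}m(y^{-1}+y^{-2})\,\mathbb E\|\zeta^0\|$.

The second identity in (7) gives $\|\zeta\|\ge\|\zeta^0\|/(1+|x|/y)$. Independence, Jensen's inequality and $\mathbb E|x|\le m^{-1/2}\le y$ then give $\mathbb E\|\zeta^0\|\le2\,\mathbb E\|\zeta\|$. Hence

$$
\big\|\mathbb E\big[x\zeta+\tfrac1m\rho\zeta\big]\big\|\le\frac{4\epsilon}m(y^{-1}+y^{-2})\,\mathbb E\|J^\top Rz\| .\tag{8}
$$

**Summing over entries.** Let $W=\mathcal H(X/\sqrt m)$ and $\mathcal S=\frac1m\sum_{j,l}E_{jl}RE_{jl}$. For a deterministic unit vector $z'$,

$$
z'^*(WR+\mathcal SR)z=\sum_{j,l}(BJ^\top z')^*\big(x\zeta+\tfrac1m\rho\zeta\big),
$$

where $J,x,\zeta,\rho$ depend on $(j,l)$. Every vector $q$ satisfies $\sum_{j,l}\|J^\top q\|^2\le m\|q\|^2$. Cauchy–Schwarz therefore gives $\sum_{j,l}\|J^\top z'\|\,\|J^\top Rz\|\le m/y$. Together with (8), this yields

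$$
\|\mathbb E[WR+\mathcal SR]\|_2\le4\epsilon(y^{-2}+y^{-3}).\tag{9}
$$

**Replacing $\mathcal S$ by a deterministic matrix.** Direct multiplication gives

$$
\mathcal S=\frac1m\begin{pmatrix}(\operatorname{tr}R_{22})I_m&R_{12}\\R_{21}&(\operatorname{tr}R_{11})I_n\end{pmatrix}.
$$

Its off-diagonal part has norm at most $1/(my)$.

For the diagonal part we use the Efron–Stein inequality [21]. It states that a function $F$ of independent inputs satisfies $\operatorname{Var}F\le\frac12\sum_l\mathbb E|F-F^{(l)}|^2$, where $F^{(l)}$ has input $l$ resampled. Resampling one column of $X$ changes $R$ by a matrix of rank at most two and norm at most $2/y$. Each block trace thus changes by at most $4/y$, and has variance at most $8n/y^2$. It follows that

$$
\mathbb E\big\|\mathcal S-\mathrm i\operatorname{diag}\big((\hat a-y)I_m,(\hat b-y)I_n\big)\big\|_2\lesssim\frac1{y\sqrt m}.\tag{10}
$$

Take expectations in $I=(\mathcal H(\Theta)-\mathrm iy)R+WR$ and apply (9) and (10). This gives $\|I-\mathcal K\,\mathbb ER\|_2\lesssim\epsilon(y^{-2}+y^{-3})$. Finally, $|\operatorname{Im}q^*\mathcal Kq|\ge y\|q\|^2$ for all $q$, so $\|\mathcal K^{-1}\|_2\le1/y$. Multiplying by $\mathcal K^{-1}$ proves the lemma. ∎

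**Proposition 1 (Expected polar factor).** *For every measurable choice $Q$ of polar factor of $Y$,*

$$
\Big|\sum_kp_k\big(\mathbb E\,u_k^\top Qv_k-\varphi_k(\boldsymbol\theta)\big)\Big|\lesssim\epsilon^{1/11}.
$$

*Proof.* The left side is at most two, so we may assume $\epsilon\le1$. Put $y_0=\epsilon^{2/11}$, and note that $m^{-1/2}\le y_0\le1$.

**Large $y$.** The plane spanned by $(u_k,0)$ and $(0,v_k)$ is invariant under $\mathcal K$. On this plane,

$$
\mathcal K^{-1}=\frac1{\theta_k^2+\Omega(\hat a)}\begin{pmatrix}\mathrm i\hat b&\theta_k\\\theta_k&\mathrm i\hat a\end{pmatrix}.\tag{11}
$$

Summing the lower diagonal entries over $k\le n$ and dividing by $m$ gives $|\hat a-y-\hat a\,g(\Omega(\hat a))|\le e(y)$. By Lemmas 2(b) and 3, for $y\ge y_0$,

$$
\Big|\mathbb E\,u_k^\top R_{12}v_k-\frac{\theta_k}{\theta_k^2+\omega(y)}\Big|\le(1+y^{-2})\,e(y)\lesssim\epsilon(y^{-3}+y^{-6}).
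$$

The integral of this error over $[y_0,\infty)$ is $\lesssim\epsilon y_0^{-5}$. Integration and expectation may be exchanged, since a singular value decomposition of $Y$ gives $\int_0^\infty|u_k^\top R_{12}v_k|\,dy\le\pi/2$.

**Small $y$, deterministic part.** By Lemma 2(a), the interval $(0,y_0)$ contributes at most $y_0$ to $\sum_kp_k\varphi_k(\boldsymbol\theta)$.

**Small $y$, random part.** Let $h(s)=\frac2\pi\arctan(y_0/s)$ for $s>0$, and $h(0)=1$. By (5),

$$
Q-\frac2\pi\int_{y_0}^\infty R_{12}\,dy=Q\,h\big((Y^\top Y)^{1/2}\big)=:\Delta .
$$

This identity also holds when $Y$ is singular. The inequality $2\vartheta/\pi\le\sin\vartheta$ on $[0,\pi/2]$ gives $h(s)^2\le y_0^2/(s^2+y_0^2)$. Therefore

$$
|u_k^\top\Delta v_k|^2\le y_0^2\,v_k^\top(Y^\top Y+y_0^2)^{-1}v_k=y_0\operatorname{Im}v_k^\top R_{22}(y_0)v_k .
$$

By (11) and the second bound in Lemma 2(b),

$$
\sum_kp_k\,\mathbb E|u_k^\top\Delta v_k|^2\le y_0\big(2+3e(y_0)\big)\lesssim y_0,
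$$

because $e(y_0)\lesssim\epsilon y_0^{-4}\le1$. Cauchy–Schwarz gives $\sum_kp_k\,\mathbb E|u_k^\top\Delta v_k|\lesssim\sqrt{y_0}$.

The three errors add up to $\lesssim\epsilon y_0^{-5}+y_0+\sqrt{y_0}\lesssim\epsilon^{1/11}$. ∎

### C.1 Proof of Theorem 2

**Tails of weighted averages.** Fix an entry $(j,l)$, write $\xi_s=\xi_{sjl}$, and let $V=\sum_sb_s\xi_s$ with $\sum_sb_s^2=1$. For $L\ge1$, split $V=V'+V''$, where $V'$ is formed from the centered truncations $\xi_s\mathbf 1_{|\xi_s|\le L}-\mathbb E[\xi_s\mathbf 1_{|\xi_s|\le L}]$. These are bounded by $2L$ and have variance at most one. By independence,

$$
\mathbb EV'^2\le1,\qquad \mathbb EV'^4\le3+4L^2,\qquad \mathbb EV''^2\le\max_s\mathbb E\big[\xi_s^2\mathbf 1_{|\xi_s|>L}\big].
$$

Cauchy–Schwarz gives $\mathbb E|V'|^3\le\sqrt7L$. Since $\psi$ increases in $|x|$ and $\psi(2x)\le8\psi(x)$, we have $\psi(V)\le8\psi(V')+8\psi(V'')$. Optimizing over $L$ yields

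$$
m^{-1/2}+\mathbb E\,\psi(V)\lesssim\epsilon_m,\tag{12}
$$

uniformly in the coefficients $b_s$.

**Parts (i) and (ii).** Apply Proposition 1 to $Y=G_s/(\sigma\sqrt m)$ with $p_k=\lambda_k/\|G\|_*$. With (12), this gives $|\mathbb E\,\mathcal A(\mathcal O(G_s))-\Phi(\boldsymbol\theta)|\le\delta_m$ for every $s$. Taking $s=t$ proves (i), and averaging over $s$ proves the first claim of (ii). The choice $p=(1,0,\dots,0)$ gives

$$
\mathbb E\|\widetilde M\|_2\ge\mathbb E\,u_1^\top\widetilde Mv_1\ge\varphi_1(\boldsymbol\theta)-\delta_m .
$$

**Part (iii).** The matrix $X=\sqrt NS/\sigma$ has independent centered entries of variance one, and they satisfy (12) with $b_s=\sqrt Nw_s$. Apply Proposition 1, with $p_k=\lambda_k/\|G\|_*$, to $Y=\sqrt NM/(\sigma\sqrt m)$. Its signal has singular values $\sqrt N\theta_k$.

**Part (iv).** Lemma 2(a) gives

$$
\Phi(\boldsymbol\theta)\le\frac{2\theta_1}\pi\int_0^\infty\min\{2,y^{-2}\}\,dy=\frac{4\sqrt2}\pi\theta_1\le2\theta_1 .
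$$

For the comparison, consider dimensions $(dm,dn)$ with each $\theta_k$ repeated $d$ times. This changes neither (3) nor $\Phi$. For Gaussian noise, Theorem 3(i), whose proof does not use this appendix, combines with parts (i) and (iii) to give $\Phi(\sqrt N\boldsymbol\theta)\ge\Phi(\boldsymbol\theta)-2\delta_{dm}$. Let $d\to\infty$. ∎

### C.2 Proof of Corollary 2

**Decoupling.** Let $a^0$ solve (3) with zero signal, and put $\omega^0=\Omega(a^0)$. Then $y/a^0=1-\gamma/\omega^0$, so $\omega^0>\gamma$. Eliminating $a^0$ gives $(\omega^0-1)(\omega^0-\gamma)=y^2\omega^0$. Hence $\omega^0=\omega_\gamma(y)$, and $\omega_\gamma(y)\ge1+y^2$.

For a signal of rank $r$, only $r$ terms of $g$ differ from their zero-signal values. Since $a^0\le\sqrt{\omega^0}\le\omega^0$,

$$
|a^0-y-a^0g(\omega^0)|\le\frac rm\cdot\frac{a^0}{\omega^0}\le\frac rm .
$$

By Lemma 2(b), the integrands defining $\varphi_k(\boldsymbol\theta)$ and $f_\gamma(\theta_k)$ differ by at most $r/(my^2)$. Their $p$-averages both lie in $[0,\sqrt2]$. Splitting the integral at $\sqrt{r/m}$ gives

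$$
\Big|\sum_kp_k\big(\varphi_k(\boldsymbol\theta)-f_\gamma(\theta_k)\big)\Big|\le\frac2\pi(\sqrt2+1)\sqrt{r/m}\le2\sqrt{r/m}.
$$

The same bound applies to $\sqrt N\boldsymbol\theta$.

**Monotonicity.** Since $\omega_\gamma(y)\ge1+y^2$, the integral defining $f_\gamma$ is holomorphic in the strip $|\operatorname{Im}\theta|<1$. Apply Theorem 3(i) and the approximation just proved to a rank-one signal in dimensions $(dm,dn)$, and let $d\to\infty$. This gives $f_\gamma(\sqrt N\theta)\ge f_\gamma(\theta)$. Every real $N>1$ arises from some weights, so $f_\gamma$ is nondecreasing on $[0,\infty)$. It is analytic and nonconstant, and hence strictly increasing.

**Square matrices.** For $\gamma=1$, substitute $y=q^{-1}-q$ with $0<q<1$. Then $\omega_1(y)=q^{-2}$, and

$$
f_1(\theta)=\frac2\pi\int_0^1\frac{\theta(1+q^2)}{1+\theta^2q^2}\,dq=\frac2\pi\Big[\arctan\theta+\frac1\theta-\frac{\arctan\theta}{\theta^2}\Big].\qquad∎
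$$

## D Proofs in Section 5

We use a standard property of invariant convex functions [20], and include its short proof.

**Lemma 4 (Gradients of invariant convex functions).** *Let $F:\mathbb R^{m\times n}\to\mathbb R$ be convex, differentiable, and invariant under left and right orthogonal transformations. If $X=\sum_{k\le n}x_k\hat u_k\hat v_k^\top$ is a singular value decomposition, then*

$$
\nabla F(X)=\sum_{k\le n}c_k\hat u_k\hat v_k^\top,\qquad c_k\ge0 .
$$

*Moreover, $x_k=0$ implies $c_k=0$, and $x_k=x_l$ implies $c_k=c_l$. If $F$ is strictly convex, then $x_k>0$ implies $c_k>0$, and $x_k>x_l$ implies $c_k>c_l$.*

*Proof.* The gradient is equivariant, so we may take $X$ diagonal. Negating both row $l$ and column $l$ fixes $X$. Hence $\nabla F(X)$ is diagonal.

Let $X'$ be obtained from $X$ by negating $x_k$, or by exchanging $x_k$ and $x_l$. The gradient transforms in the same way. If $X'=X$, this gives the two equality statements. In general, $\langle\nabla F(X)-\nabla F(X'),X-X'\rangle$ equals $4c_kx_k$ in the first case and $2(c_k-c_l)(x_k-x_l)$ in the second. It is nonnegative by convexity, and positive if $F$ is strictly convex and $X'\ne X$. ∎

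### D.1 Proof of Theorem 3

**Part (i).** Let $F(X)=\mathbb E\|X+\Xi_1\|_*$. The nuclear norm is Lipschitz, and it is differentiable with gradient $\mathcal O$ at matrices of full column rank. Dominated convergence gives $\nabla F(X)=\mathbb E\,\mathcal O(X+\Xi_1)$.

The function $F$ is strictly convex. Indeed, for $H\ne0$, the function

$$
Y\mapsto\|Y+H\|_*+\|Y-H\|_*-2\|Y\|_*
$$

is continuous, nonnegative and positive at $Y=0$. It therefore has positive mean under every nondegenerate Gaussian law.

It follows that $\frac{d}{db}F(bG)=\mathbb E\langle\mathcal O(bG+\Xi_1),G\rangle$ is strictly increasing in $b$. After division by $\|G\|_*$, its value at $b=1$ is the expected score of both baselines. Its value at $b=\sqrt N$ is that of Pre-polar, because $\sqrt NS$ has the law of $\Xi_1$.

**Part (ii).** Let $\Psi(X)=\mathbb E\,\mathcal O(X+\tau Z)$ and $Q=\mathcal O(G+\tau Z)$, and abbreviate $\alpha_k=\alpha_k(\tau)$. The map $\Psi$ is the gradient of a strictly convex invariant function. By Lemma 4,

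$$
\Psi(G)=\sum_{k\le r}\alpha_ku_kv_k^\top,\qquad \alpha_1\ge\dots\ge\alpha_r>0,\qquad \alpha_k=\alpha_l\iff\lambda_k=\lambda_l .\tag{13}
$$

Fix $k\le r$ and $l\le m$ with $l\ne k$. Let $P_\vartheta$ be the rotation by the angle $\vartheta$ that turns $u_k$ toward $u_l$. By equivariance,

$$
u_l^\top\Psi(P_\vartheta G)v_k=\alpha_k\sin\vartheta .
$$

The derivative $\dot G$ of $P_\vartheta G$ at $\vartheta=0$ has $\|\dot G\|_F^2=\lambda_k^2+\lambda_l^2$. Differentiating the Gaussian density with respect to its mean gives

$$
\alpha_k=\tau^{-1}\,\mathbb E\big[(u_l^\top Qv_k)\langle Z,\dot G\rangle\big].
$$

By Cauchy–Schwarz, $\mathbb E(u_l^\top Qv_k)^2\ge\tau^2\alpha_k^2/(\lambda_k^2+\lambda_l^2)$. We also have $\mathbb E(u_k^\top Qv_k)^2\ge\alpha_k^2$. Adding these inequalities yields

$$
1\ge\mathbb E\|Qv_k\|^2\ge\alpha_k^2\Big(1+\sum_{l\le m,\ l\ne k}\frac{\tau^2}{\lambda_k^2+\lambda_l^2}\Big).
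$$

**Part (iii).** By (13) with $\tau=\sigma$, we have $\|\mathbb E\widetilde M\|_2=\alpha_1(\sigma)$. Independence and $\|\mathcal O(G_s)\|_F^2\le n$ give $\mathbb E\|\widetilde M-\mathbb E\widetilde M\|_F^2\le n/N$. Hence

$$
\alpha_1(\sigma)\le\mathbb E\|\widetilde M\|_2\le\alpha_1(\sigma)+\sqrt{n/N}.
$$

This proves the bound on $\mathcal A^\circ$ and its limit. By (13), $C^\circ\ge0$, with equality exactly when $\lambda_1=\dots=\lambda_r$.

Finally, $\nu_k=(m+n)\sigma^2/(2N)$ in Theorem 1(i). Therefore

$$
1-\mathbb E\,\mathcal A(\mathcal O(M))\le\frac{(m+n)\sigma^2}{N\lambda_r^2},
$$

which is at most $C^\circ/2$ under the stated condition on $N$.

**Part (iv).** Let $\Gamma=PGP'^\top$ be the random signal, independent of the noise, and let $\bar G$ be the mean of the $K$ observed gradients. The norm $\|\Gamma\|_F$ is constant. The posterior law of $\Gamma$ therefore has density proportional to $\exp(K\langle\bar G,\Gamma\rangle/\sigma^2)$ with respect to its prior. Consequently,

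$$
\widehat\Gamma:=\mathbb E[\Gamma\mid G_1,\dots,G_K]=\nabla\Lambda(K\bar G/\sigma^2),\qquad \Lambda(X)=\log\mathbb E\,e^{\langle X,\Gamma\rangle}.
$$

The function $\Lambda$ is smooth, convex and orthogonally invariant. By Lemma 4, $\widehat\Gamma$ is diagonal in the singular bases of $\bar G$, with nonnegative entries. Thus $\langle\mathcal O(\bar G),\widehat\Gamma\rangle=\|\widehat\Gamma\|_*$. Duality of the spectral and nuclear norms now gives

$$
\mathbb E\langle\mathcal R,\Gamma\rangle=\mathbb E\langle\mathcal R,\widehat\Gamma\rangle\le\mathbb E\|\widehat\Gamma\|_*=\mathbb E\langle\mathcal O(\bar G),\Gamma\rangle .
$$

By orthogonal invariance of the noise, the last term equals $\mathbb E\langle\mathcal O(\sqrt KG+\Xi_1),G\rangle$. Since $K\le N$, the monotonicity in part (i) bounds it by $\|G\|_*\,\mathbb E\,\mathcal A(\mathcal O(M))$.

If $\mathcal R$ is equivariant, its expected score is the same at every signal $PGP'^\top$. The bound then holds at $G$ itself. ∎
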